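# How much linkage equilibrium does trend correlation screening need? Sharp worst-case thresholds in additive logistic models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The consistency theory of trend correlation screening (TC-SIS) assumes that every causal SNP is marginally correlated with the disease. The iterative version (ITC-SIS) aims to relax this assumption by removing pairwise linkage disequilibrium. We ask how much linkage equilibrium makes the assumption unnecessary.

**Results:** Consider an additive logistic model with $s$ common causal variants of comparable effect, a bounded intercept, and log odds of fixed variance $h^2$. Suppose that any $k$ genotypes are independent. As $s\to\infty$, the order $k$ needed to guarantee that trend correlations reveal all causal loci is $(1+o(1))h^2(\log s)^2/(8\pi^2)$. Below it, a causal locus can be exactly independent of the disease. Above it, TC-SIS is strongly consistent with $n\gg s\log p$ observations on $p$ SNPs. If the population tables of the disease against every $r$ loci are available, with $r$ fixed, the threshold for identification falls by the square of the largest odd integer not exceeding $r$. We also treat pairwise independent genotypes with allele frequency $1/2$, centred log odds and a common log odds ratio $b$. As $b\to0$ and $bs\to\infty$, with $4\mid s$, the least possible number of causal loci with nonzero trend correlation is $(8+o(1))/b$.

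**Conclusion:** In the first model, no rule based on two-locus tables improves the worst-case threshold of TC-SIS. Three-locus tables lower it ninefold.

**Keywords:** Feature screening, Trend correlation, Higher-order linkage disequilibrium, Bounded independence, GWAS

## 1 Background

Dai, Fu and Reese [1] screen the SNPs of a genome-wide association study by their trend correlations with a binary response. They prove strong screening consistency under a condition, labelled (C2), which keeps the covariance between each causal SNP and the response away from zero. For loci that violate it, they regress the unselected SNPs on the selected ones and screen the residuals.

Known examples of causal features with no marginal signal rely on cancellation among correlated features [2, 3]. In linear models, iteration provably repairs this cancellation under sparse eigenvalue conditions [4]. For a logistic model with Gaussian features, Fan and Song [5] showed that a feature is uncorrelated with the response exactly when it is uncorrelated with the log odds. Li and Duan [6] and Erdogdu et al. [7] relate least squares to the logistic coefficients under conditions on conditional moments. Those of [7] cover fully independent features. None of these results says what happens when genotypes are independent in small groups but dependent as a whole.

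Such laws are studied in computer science under the name of bounded independence, which is dual to polynomial approximation [8, 9]. The $l$th Hermite coefficient of the logistic function is $e^{-\Theta(\sqrt l)}$ for odd $l$ [10], in line with Hille's theory [11]. This has been used to prove lower bounds for learning under Gaussian features [10, 12], and it suggests a squared logarithm as the natural scale for our problem.

In this article we find the threshold with its exact constant, for discrete genotypes with unequal frequencies and effects. The lower bound gives exact independence between a causal locus and the disease, so it applies to every marginal utility. It extends, with a matching converse, to tables of any fixed number of loci.

## 2 Methods

### 2.1 Some preliminaries

Let $X_1,\dots,X_p\in\{0,1,2\}$ be genotypes, and let $\xi_j$ be $X_j$ standardized to mean zero and variance one. The response satisfies

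$$\mathbb P(Y=1\mid X)=\sigma(\eta),\qquad \eta=\alpha+\sum_{j\in\mathcal S_T}\beta_j\xi_j,\qquad \sigma(x)=\frac1{1+e^{-x}},$$

where the true model $\mathcal S_T$ has $s$ elements. The trend correlation is $\varrho_j=|\mathrm{corr}(X_j,Y)|$, and $\hat\varrho_j$ is its sample version from $n$ independent copies of $(X,Y)$. TC-SIS selects the set $\widehat{\mathcal S}$ of loci whose $\hat\varrho_j$ exceeds a threshold.

### 2.2 Linkage equilibrium and hidden loci

The genotypes are in *linkage equilibrium of order $k$*, written LE($k$), if any $k$ of them are independent. The *$r$-locus tables* are the laws of $(Y,X_A)$ for all sets $A$ with $|A|\le r$. Trend correlations are determined by the one-locus tables. The population scores of ITC-SIS, in all rounds, are determined by the two-locus tables.

A set $I\subseteq\mathcal S_T$ is *$r$-hidden* if $X_j$ is independent of $(Y,X_A)$ whenever $j\in I$, $j\notin A$ and $|A|\le r-1$. Its members look like noise in every $r$-locus table.

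Throughout, $r$ is fixed and **$\nu$ is the largest odd integer not exceeding $r$**.

### 2.3 Theoretical properties

Fix constants $0<\lambda\le1/3$ and $B^{-1}\le h\le B$. We use two conditions.

(A1) *Common variants.* Each of the three values of each $X_j$ has probability at least $\lambda$.

(A2) *Comparable effects.* We have $|\alpha|\le B$, $\sum_j\beta_j^2=h^2$, and $B^{-1}\le\sqrt s\,|\beta_j|\le B$ for $j\in\mathcal S_T$.

Positive constants $c,c_0,C,k_0$ depend only on $\lambda,B,h,r$ and, where it appears, $\varepsilon$.

**Theorem 1** *(Hidden Loci). Let $0<\varepsilon<1$ and $m\ge1$. Suppose that $s/m\ge C$ and*

$$k\le(1-\varepsilon)\frac{h^2\log^2(s/m)}{8\pi^2\nu^2}.$$

*Take any marginals satisfying (A1), any coefficients satisfying (A2), and any $I\subset\mathcal S_T$ of size $m$. There is an LE($k$) law with these marginals under which $I$ is $r$-hidden. Under this law the noncausal SNPs are independent of each other and of $(X_{\mathcal S_T},Y)$. Its density relative to the product law tends uniformly to 1 as $s/m\to\infty$.*

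**Theorem 2** *(Identification and Screening Consistency). Assume (A1), (A2) and LE($k$) with $k\ge k_0$.*

*(a) If two such models have the same $r$-locus tables, then*

$$|\mathcal S_T\triangle\mathcal S_T'|\le Ck^C s\,e^{-2\pi\nu\sqrt{2k}/h}.$$

*(b) If $n/(s\log p)\to\infty$, then TC-SIS with threshold $c_0/\sqrt s$ satisfies*

$$\mathbb P\Big(|\widehat{\mathcal S}\triangle\mathcal S_T|\le Ck^Cs\,e^{-2\pi\sqrt{2k}/h}\Big)\to1.$$

To compare the two theorems, let $p\ge2s$ and consider all rules that map the exact $r$-locus tables to a set of loci. Let $\mathcal R_r(k)$ be the minimax number of misclassified loci over models satisfying (A1), (A2) and LE($k$).

**Corollary 1** *For $0<\varepsilon<1$, $k\ge k_0$ and every $s$,*

$$\Big\lfloor s\,e^{-(1+\varepsilon)2\pi\nu\sqrt{2k}/h}\Big\rfloor\le\mathcal R_r(k)\le s\,e^{-(1-\varepsilon)2\pi\nu\sqrt{2k}/h}.$$

**Corollary 2** *Let $0<\varepsilon<1$, let $s$ be sufficiently large, and put*

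$$k_r^*=\frac{h^2(\log s)^2}{8\pi^2\nu^2}.$$

*Then $\mathcal R_r(k)\ge1$ if $k\le(1-\varepsilon)k_r^*$, and $\mathcal R_r(k)=0$ if $k\ge(1+\varepsilon)k_r^*$. In the setting of Theorem 2(b), $k\ge(1+\varepsilon)k_1^*$ gives $\mathbb P(\widehat{\mathcal S}=\mathcal S_T)\to1$.*

The last statement gives strong screening consistency with no assumption on the marginal covariances. All proofs are in the Supplementary information.

### 2.4 Iterative process

ITC-SIS selects $d$ loci in blocks. In each round it replaces the unselected columns by their least squares residuals on the selected columns. It then adds a block of loci whose residuals have the largest absolute correlations with $Y$. We take all columns to be centred.

**Theorem 3** *(Failure of Iteration). Fix a law of $(X_{\mathcal S_T},Y)$ satisfying the logistic model, (A1) and LE(2), in which a causal $X_j$ is independent of $Y$. Add $p-s$ independent noise SNPs, each distributed as $X_j$.*

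*(a) Suppose each SNP is scored by the same function of its own column and the response column, with ties broken at random. For every $n$, locus $j$ is among the top $d$ with probability at most $d/(p-s+1)$.*

*(b) If $n\to\infty$, $d=o(p)$ and $d\log p=o(\sqrt n)$, then ITC-SIS selects $j$ with probability tending to zero, whatever its block sizes and number of rounds.*

## 3 Results

### 3.1 An explicit example under pairwise equilibrium

Theorem 1 hides a small fraction of the causal loci. Under LE(2), nearly all of them can be hidden. Let $4\mid s$ and $b>0$, and consider

$$X_j\sim\mathrm{Binomial}(2,1/2),\qquad \eta=b\sum_{j=1}^s(X_j-1).$$

Condition (A2) is not imposed here. Let $v_*(s,b)$ be the least number of causal loci with $\varrho_j\ne0$, over all LE(2) laws.

**Theorem 4** *(Number of Visible Loci).*

*(a) We have $v_*(s,b)\ge 8\tanh(bs/2)/(b+6/s)$.*

*(b) Let $v$ be a multiple of 4, let $u$ be a positive even integer, and put $m=s-v$. Suppose that*

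$$4u\le v\le\min(4u^2,m),\qquad \frac vu\tanh\frac{bu}2\ge4+\frac{2v}m.$$

*Then there is an LE(2) law under which $m$ causal loci are each independent of $Y$.*

*Consequently $v_*(s,b)=(8+o(1))/b$ as $b\to0$ and $bs\to\infty$.*

### 3.2 A numerical illustration

Take 1,000 causal loci, each with a per-allele odds ratio of 1.2. Part (a) gives $v_*\ge43$. Part (b) applies with $v=48$ and $u=4$, since its last condition reads $4.19\ldots\ge4.10\ldots$. Thus 952 causal loci can each be independent of the disease, although every two SNPs are independent and the log odds contain no interaction.

With the values $p=731{,}442$ and $d=351$ used in [1], Theorem 3(a) shows that a marginal screen retains any given one of these loci with probability below 0.0005.

## 4 Discussion

The thresholds come from the poles of the logistic function at $\pm i\pi,\pm3i\pi,\dots$. LE($k$) leaves the law of $\eta$ free to oscillate at frequencies above $\omega=\sqrt{2k}/h$. Through the nearest poles, such an oscillation changes covariances by about $e^{-\pi\omega}$, which can cancel effects of size $s^{-1/2}$. Three-locus tables permit the weight $\eta^2+\pi^2$, which removes the nearest pair of poles. Each further pair costs two more loci.

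The results have several limits. They concern the worst case, and we do not claim that the constructed laws occur in real populations. The constants $C$ and $k_0$ are not explicit. For $r\ge3$ we prove identification from population tables but give no efficient algorithm. Theorem 3(b) does not cover the model size of order $n^{4/5}/\log n$ used in [1], although the population lower bounds hold for every model size.

The lower bounds do not apply to methods that use complete genotype vectors. In Theorem 1 the density tends to 1, so the Fisher information of the joint logistic model is within a factor $1+o(1)$ of its value under full independence.

## 5 Conclusion

For a binary trait, removing all pairwise linkage disequilibrium does not ensure that causal loci are marginally visible. Under (A1) and (A2), linkage equilibrium of order $(1+o(1))h^2(\log s)^2/(8\pi^2)$ is necessary and sufficient for that guarantee. Any rule based on tables needs at least three loci at a time to lower this order.

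## Supplementary information

### Notation

Write $\mathbb E_0$ for expectation under the product of the genotype marginals. All norms and inner products refer to this law. Let $\mathcal P_l$ be the span of the functions of at most $l$ genotypes. LE($k$) says that $\mathbb E=\mathbb E_0$ on $\mathcal P_k$.

We use the orthogonal Hoeffding decomposition $f=\sum_Af_A$. Here $f_A$ lies in the space $\mathcal H_A$ of functions of $X_A$ that have mean zero in each coordinate. The component of order $l$ is $\sum_{|A|=l}f_A$.

Under (A1), hypercontractivity [13, Theorem 10.21] states that

$$\|f\|_q\le\big(\sqrt{q-1}\,\lambda^{1/q-1/2}\big)^l\|f\|_2\qquad(f\in\mathcal P_l,\ q>2).$$

It extends to complex $f$ by taking real and imaginary parts. Hölder's inequality then gives

$$\|f\|_2\le C^l\|f\|_1,\qquad \|wf\|_2\le C_D\,l^{D/2}\|w\|_2\|f\|_2\quad(w\in\mathcal P_D,\ l\ge2).\tag{1}$$

The first bound uses $\|f\|_2^3\le\|f\|_1\|f\|_4^2$. The second uses the exponents $2l$ and $2l/(l-1)$.

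### Proof of Theorem 1

We work with the causal genotypes and append independent noncausal ones at the end. Put $L=\frac12\log(s/m)$. All $o(1)$ terms are uniform as $L\to\infty$. Note that $|\beta_j|\le Be^{-L}$.

We may take $k=\lfloor(1-\varepsilon)h^2L^2/(2\pi^2\nu^2)\rfloor$. Fix $\delta\in(0,1/4)$ with $(1-\delta)^2\sqrt{1-2\delta}\ge(1+\delta)\sqrt{1-\varepsilon}$, and set

$$t=\frac{(1-\delta)L}{\pi\nu}.$$

Then $k\asymp t^2\asymp L^2$.

In Steps 1–3, $V\subseteq\mathcal S_T$ is a set with $\rho^2:=\sum_{j\in V}\beta_j^2\ge(1-2\delta)h^2$. All functions depend only on $X_V$, and $Z=\sum_{j\in V}\beta_j\xi_j$. By the choice of $\delta$,

$$\rho u\ge(1+\delta)\sqrt{2k}\qquad\text{for real }u\text{ with }|u-t|\le\delta t.\tag{2}$$

For complex $u$ with $e^{-L}|u|$ small, let $\varphi_j(u)=\mathbb E_0e^{iu\beta_j\xi_j}$ and $e_j=e^{iu\beta_j\xi_j}/\varphi_j(u)-1$. The $\xi_j$ are bounded, so Taylor expansion gives

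$$e_j=iu\beta_j\xi_j+O(|u\beta_j|^2),\qquad \varphi(u):=\prod_{j\in V}\varphi_j(u)=e^{-\rho^2u^2/2+O(e^{-L}|u|^3)}.\tag{3}$$

Since $e_A:=\prod_{j\in A}e_j\in\mathcal H_A$, every $f\in\mathcal P_l$ satisfies

$$\mathbb E_0[fe^{iuZ}]=\varphi(u)Q_f(u),\qquad Q_f(u)=\sum_{|A|\le l}\mathbb E_0[fe_A].\tag{4}$$

**Step 1.** *For $q\in\mathcal P_k$ and real $u$ with $|u-t|\le\delta t$,*

$$|\mathbb E_0[qe^{iuZ}]|\le Ce^{-ck}\|q\|_1.\tag{5}$$

Normalize $\|q\|_1=1$. Let $N=\lceil(1+\delta)k\rceil$, and choose a constant $C_1\ge1$ with $C_1\sqrt k\ge\max\{2t,\sqrt{2N}/\rho\}$. For any fixed $K\ge2C_1$ and large $L$, the function $Q_q$ is analytic on $|u|\le K\sqrt k$. On that disc, orthogonality, (1) and (3) give

$$|Q_q(u)|^2\le\|q\|_2^2\sum_{l\le k}\frac{(CK^2k)^l}{l!}\le(C'K)^{2k},$$

with $C'$ independent of $K$. Let $\tilde Q$ be the Taylor polynomial of $Q_q$ of degree $N$. Cauchy's estimates show that, on $|u|\le C_1\sqrt k$,

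$$|Q_q-\tilde Q|\le(C'K)^k(C_1/K)^{N}\le e^{-k},$$

once $K$ is a large enough constant. For real $u$ we have $|\varphi Q_q|\le1$. Hence $e^{-\rho^2u^2/2}|\tilde Q(u)|\le3$ for real $u$ with $|\rho u|\le\sqrt{2N}$.

We now apply the restricted range argument of Mhaskar and Saff [14]. Substitute $\rho u=\sqrt{N/2}\,(z+z^{-1})$. The function

$$\tilde Q(u)\,z^{-N}e^{-N(1+z^{-2})/2}$$

is analytic for $|z|\ge1$, including at infinity. On $|z|=1$ its modulus equals $e^{-\rho^2u^2/2}|\tilde Q(u)|\le3$. The maximum principle at $z=e^\theta$, $\theta>0$, yields

$$e^{-\rho^2u^2/2}|\tilde Q(u)|\le3\exp\{-N(\tfrac12\sinh2\theta-\theta)\}.$$

For $|u-t|\le\delta t$, (2) gives $\cosh\theta\ge\sqrt{1+\delta}-o(1)$. Thus $\theta$ is bounded away from zero, and (5) follows from (3) and (4).

**Step 2.** *Let $\gamma$ be the $N(0,\rho^2)$ density. For real $f\in\mathcal P_{r-1}$ there is a real polynomial $P$ of degree at most $r-1$, with coefficients $O(\|f\|_2)$, such that $\int P\gamma=\mathbb E_0f$ and, for all real $u$,*

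$$\Big|\mathbb E_0[fe^{iuZ}]-\int e^{iux}P(x)\gamma(x)\,dx\Big|\le Ce^{-L}(1+|u|)^{r+2}\|f\|_2.\tag{6}$$

Let $a_l=\sum_{|A|=l}\mathbb E_0[f\prod_{j\in A}\beta_j\xi_j]$, so that $|a_l|\le h^l\|f\|_2$. Define $P$ by $P\gamma=\sum_{l<r}(-1)^la_l\gamma^{(l)}$. The integral in (6) is then $e^{-\rho^2u^2/2}\sum_{l<r}a_l(iu)^l$.

Both terms on the left of (6) are $O(\|f\|_2)$, so we may assume $e^{-L}(1+|u|)^3\le1$. For $|A|<r$, (3) shows that $e_A$ differs from $\prod_{j\in A}iu\beta_j\xi_j$ by an element of $\mathcal H_A$ of norm at most $Ce^{-L}|u|\prod_{j\in A}|u\beta_j|$. By orthogonality,

$$Q_f(u)=\sum_{l<r}a_l(iu)^l+O\big(e^{-L}(1+|u|)^r\|f\|_2\big).$$

Together with (3) and (4), this proves (6).

**Step 3.** *Fix $M$. For $|a|\le M$ and real $f\in\mathcal P_{r-1}$, $q\in\mathcal P_k$,*

$$|\mathbb E_0f|\le Ce^{\pi\nu t}\|f\sigma(a+Z)-q\|_1+o(1)\|f\|_2.\tag{7}$$

Write $D=\|f\sigma(a+Z)-q\|_1$, so that $\|q\|_1\le D+\|f\|_2$. The poles of $\sigma(a+x)$ are $\zeta_l=-a+i\pi l$ for odd $l$, each with residue 1. Fix $l\in\{1,3,\dots,\nu\}$ and put

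$$\psi(x)=e^{itx}e^{-x^2}\prod_{l'\in\{1,3,\dots,\nu\}\setminus\{l\}}(x-\zeta_{l'}).$$

Then $\psi(x)=\int\kappa(u-t)e^{iux}du$ with $|\kappa(u)|\le Ce^{-u^2/8}$. Apply (5) when $|u-t|\le\delta t$, and the bound $\|q\|_1$ otherwise. This gives $|\mathbb E_0[q\psi(Z)]|\le Ce^{-ct^2}\|q\|_1$. As $\psi$ is bounded on the real line,

$$|\mathbb E_0[f\sigma(a+Z)\psi(Z)]|\le CD+Ce^{-ct^2}\|f\|_2.$$

The functions $e^{-itx}\sigma(a+x)\psi(x)$ do not depend on $t$ and are uniformly Schwartz for $|a|\le M$. Fourier inversion and (6) therefore give

$$\mathbb E_0[f\sigma(a+Z)\psi(Z)]=\int P(x)\sigma(a+x)\psi(x)\gamma(x)\,dx+O(e^{-L}t^{r+2}\|f\|_2).$$

Move the contour to $\operatorname{Im}x=(\nu+1)\pi$, where $|\sigma(a+x)|\le1$. The only uncancelled pole crossed is $\zeta_l$. So the integral equals

$$2\pi i\,P(\zeta_l)\psi(\zeta_l)\gamma(\zeta_l)+O(e^{-(\nu+1)\pi t}\|f\|_2).$$

Since $|\psi(\zeta_l)\gamma(\zeta_l)|\ge ce^{-\pi\nu t}$, we obtain

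$$|P(\zeta_l)|\le Ce^{\pi\nu t}\Big(D+\big(e^{-ct^2}+e^{-L}t^{r+2}+e^{-(\nu+1)\pi t}\big)\|f\|_2\Big).$$

Because $\pi\nu t=(1-\delta)L$, the right side is $Ce^{\pi\nu t}D+o(1)\|f\|_2$. As $P$ is real, the same bound holds at $\bar\zeta_l$. We have bounded $P$ at $\nu+1\ge r$ separated points of a bounded set. Lagrange interpolation bounds its coefficients, and hence $\int P\gamma=\mathbb E_0f$. This proves (7).

**Step 4.** *Let $\mathcal F$ be the space of real functions in the sum of those $\mathcal H_A$ with $|A|\le r$ and $A\cap I\neq\emptyset$. For $f\in\mathcal F$ and real $q\in\mathcal P_k$,*

$$\|f\|_2\le Ce^{(1-\delta)L}\|f\sigma(\eta)-q\|_1.\tag{8}$$

We use a random restriction, a standard device in Boolean analysis [13]. Form $J\supseteq I$ by including each other causal locus independently with probability $\delta$. Let $g=\mathbb E_0[f\mid X_J]$. The mean over $J$ of $\|g\|_2^2=\sum_{A\subseteq J}\|f_A\|_2^2$ is at least $\delta^r\|f\|_2^2$, and always $\|g\|_2\le\|f\|_2$. By Chebyshev's inequality, $\sum_{j\in J}\beta_j^2\le2\delta h^2$ with probability $1-o(1)$. We can therefore fix a $J$ that satisfies this inequality and has $\|g\|_2^2\ge\delta^r\|f\|_2^2/2$.

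Put $a=\alpha+\sum_{j\in J}\beta_j\xi_j$, so that $\mathbb E_0a^2\le B^2+h^2$. For a large constant $M$, (1) and the Cauchy–Schwarz inequality give

$$\mathbb E_0\big[|g|1_{\{|a|\le M\}}\big]\ge\|g\|_1-\|g\|_2\sqrt{B^2+h^2}/M\ge c\|f\|_2.$$

Given $X_J$, the function $f$ has order at most $r-1$ in the remaining genotypes, because each of its components involves $I$. Apply (7) with $V=\mathcal S_T\setminus J$, and integrate over the values of $X_J$ with $|a|\le M$. The result is

$$c\|f\|_2\le Ce^{\pi\nu t}\|f\sigma(\eta)-q\|_1+o(1)\|f\|_2,$$

which gives (8).

**Step 5.** We finish with the duality between bounded independence and approximation. Let $\eta_I=\sum_{j\in I}\beta_j\xi_j$. Each $f\in\mathcal F$ is orthogonal to $\sigma(\eta-\eta_I)$, so (8) gives

$$|\mathbb E_0[f\sigma(\eta)]|\le\tfrac14\|f\|_2\|\eta_I\|_2\le Ce^{-\delta L}\|f\sigma(\eta)-q\|_1.$$

Thus $f\sigma(\eta)-q\mapsto-\mathbb E_0[f\sigma(\eta)]$ is a well-defined linear functional on a subspace of real $L^1$, with norm at most $Ce^{-\delta L}$. By the Hahn–Banach theorem there is a real function $G$ with $\|G\|_\infty\le Ce^{-\delta L}<1$ such that

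$$\mathbb E_0[Gq]=0\quad(q\in\mathcal P_k),\qquad \mathbb E_0[(1+G)f\sigma(\eta)]=0\quad(f\in\mathcal F).$$

Give the genotypes the density $1+G$. By the first identity, this is an LE($k$) law with the prescribed marginals. For $j\in I$, $j\notin A$ and $|A|\le r-1$, let $f$ be a centred function of $X_j$ times any function of $X_A$. Then $f\in\mathcal F$, so $\mathbb E[fY]=0$. Also $\mathbb Ef=0$, since $k\ge r$. Hence $X_j$ is independent of $(Y,X_A)$. ∎

### Proof of Theorem 2

Put $\omega=\sqrt{2k}/h$.

**Step 1.** *Fix $D$ and $y_0>0$. For $k\ge2D+4$, $w\in\mathcal P_D$ and real $y$ with $|y|\ge y_0$,*

$$\Big|(\mathbb E-\mathbb E_0)\frac{w}{\eta-iy}\Big|\le Ck^C|y|^{-3}e^{-y_0\omega}\|w\|_2.\tag{9}$$

The argument adapts estimates from the classical moment problem [15] to the Hoeffding decomposition, in the spirit of Combes and Thomas [16].

Multiplication by $\eta$ is self-adjoint and changes the order of a function by at most one. If $f$ has pure order $l-1$ and $|A|=l$, then $(\eta f)_A=\sum_{j\in A}\beta_j\xi_jf_{A\setminus j}$. By the Cauchy–Schwarz inequality, this map from order $l-1$ to order $l$ has norm at most $h\sqrt l$. So does its adjoint.

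Let $R=1/(\eta-iy)$, let $R_l$ be its component of order $l$, and let $T_l=\sum_{l'\ge l}\|R_{l'}\|_2^2$. For $l\ge1$, take the inner product of $(\eta-iy)R=1$ with $\sum_{l'\ge l}R_{l'}$. The imaginary part gives

$$|y|T_l=|\operatorname{Im}\langle\eta R_{l-1},R_l\rangle|\le\tfrac12h\sqrt l\,(T_{l-1}-T_{l+1}).$$

Hence $T_{l-1}\ge(1+2y_0/(h\sqrt l))T_{l+1}$. Let $N=\lfloor k/2\rfloor-D-1$. Multiply these inequalities for $l<N$, and use $T_0\le y^{-2}$ and $\log(1+x)\ge x-x^2/2$. We find

$$T_N\le y^{-2}\prod_{l=1}^{N-1}\Big(1+\frac{2y_0}{h\sqrt l}\Big)^{-1/2}\le Ck^Cy^{-2}e^{-y_0\omega}.$$

Put $U=\sum_{l\le N}R_l$ and

$$g=1-(\eta-iy)U=(\eta-iy)(R-U).$$

These two expressions show that $g$ has components only of orders $N+1$ and $N$. They are the corresponding components of $-\eta R_N$ and $\eta R_{N+1}$. Thus $\|g\|_2^2\le h^2(N+1)T_N$.

From $R=U+gR$ we get $wR=wU(1+g)+wg^2R$. The first term lies in $\mathcal P_k$. The second is at most $|w||g|^2/|y|$ in modulus. Both $|wg|^2$ and $|g|^2$ lie in $\mathcal P_k$, so under either law the mean of $|w||g|^2$ is at most $\|wg\|_2\|g\|_2$. Now (1) proves (9).

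**Step 2.** Let

$$W(x)=\prod_{0<l<\nu,\ l\text{ odd}}(x^2+\pi^2l^2).$$

This polynomial has degree $\nu-1$ and is at least 1 on the real line. We use the expansion $\sigma(x)=\frac12+\sum_{l\text{ odd}}(x-i\pi l)^{-1}$, summed symmetrically. After multiplication by $W$, the terms with $|l|<\nu$ become polynomials. Summing (9), with $y_0=\pi$ and with $y_0=\pi\nu$, gives

$$|(\mathbb E-\mathbb E_0)[w\sigma(\eta)]|\le Ck^Ce^{-\pi\omega}\|w\|_2\qquad(w\in\mathcal P_\nu),\tag{10}$$

$$|(\mathbb E-\mathbb E_0)[wW(\eta)\sigma(\eta)]|\le Ck^Ce^{-\pi\nu\omega}\|w\|_2\qquad(w\in\mathcal P_1).\tag{11}$$

In (11) we used $\|wW(\eta)\|_2\le C\|w\|_2$, which follows from hypercontractivity.

Next let $\eta'\in\mathcal P_1$ be real with $\|\eta'\|_2^2\le B^2+h^2$, and put $\Delta=\eta-\eta'$. Then

$$\mathbb E_0[\Delta(\sigma(\eta)-\sigma(\eta'))]\ge c\|\Delta\|_2^2.\tag{12}$$

Indeed, the integrand is nonnegative, and it is at least $\sigma'(M)\Delta^2$ when $|\eta|,|\eta'|\le M$. The complementary event contributes at most $C\|\Delta\|_4^2/M$ to $\mathbb E_0\Delta^2$. This is at most $\|\Delta\|_2^2/2$ for a large constant $M$.

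**Step 3.** For part (a), let primes denote the second model. The two models have the same marginals, hence the same $\mathbb E_0$. They also give the same mean to $\Delta W(\eta)Y$, because $\Delta W(\eta)\in\mathcal P_r$.

In the first model apply (11). In the second, write

$$\Delta W(\eta)=\Delta W(\eta')+\Delta\{W(\eta)-W(\eta')\},$$

and apply (11) and (10) to the two terms. By hypercontractivity, the last term has norm at most $C\|\Delta\|_2^2$. With (12) and $W\ge1$, this yields

$$c\|\Delta\|_2^2\le\mathbb E_0[\Delta W(\eta)(\sigma(\eta)-\sigma(\eta'))]\le Ck^C\big(e^{-\pi\nu\omega}\|\Delta\|_2+e^{-\pi\omega}\|\Delta\|_2^2\big).$$

For $k\ge k_0$ the last term can be absorbed, so $\|\Delta\|_2^2\le Ck^Ce^{-2\pi\nu\omega}$. Each locus of $\mathcal S_T\triangle\mathcal S_T'$ contributes at least $1/(B^2s)$ to $\|\Delta\|_2^2$. This proves (a).

**Step 4.** For part (b), let $\mu_j=\mathbb E[\xi_jY]$ and $\mu_j^0=\mathbb E_0[\xi_j\sigma(\eta)]$. Applying (10) to linear combinations of the $\xi_j$ gives

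$$\sum_{j\le p}(\mu_j-\mu_j^0)^2\le Ck^Ce^{-2\pi\omega}.\tag{13}$$

Outside $\mathcal S_T$ we have $\mu_j^0=0$. On $\mathcal S_T$, (12) with $\eta'=\eta-\beta_j\xi_j$ gives $|\mu_j^0|\ge c_0/\sqrt s$ for some $c_0>0$. Also $\varrho_j=|\mu_j|/\mathrm{sd}(Y)$, where $c\le\mathrm{sd}(Y)\le1/2$ because $\mathbb E\eta^2\le B^2+h^2$.

Hoeffding's inequality and a union bound give $\max_j|\hat\varrho_j-\varrho_j|=O_P(\sqrt{\log p/n})=o_P(s^{-1/2})$. So, with probability tending to 1, every misclassified locus has $|\mu_j-\mu_j^0|\ge c/\sqrt s$. The bound (13) limits their number as claimed. ∎

### Proofs of Corollaries 1 and 2

For the upper bounds, output the true model of any admissible law with the given tables, and apply Theorem 2(a). The factor $Ck^C$ is $e^{o(\sqrt k)}$.

For the lower bounds, take equal marginals and $\beta_j=h/\sqrt s$, and hide a set $I$ of size $m$ by Theorem 1. Let $I'$ be a set of $m$ noncausal loci. In any $r$-locus table, the members of $I\cup I'$ split off one at a time as independent factors. Exchanging the labels of $I$ and $I'$ therefore preserves all the tables, while changing the true model in $2m$ places. Hence $\mathcal R_r(k)\ge m$.

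For Corollary 1, take $m$ to be the stated integer part when it is positive. Then $s/m$ is large and $k\le(1+\varepsilon)^{-2}h^2\log^2(s/m)/(8\pi^2\nu^2)$, as Theorem 1 requires. For Corollary 2, take $m=1$. Its remaining claims hold because the bounds of Theorem 2 are less than 1 above the respective thresholds. ∎

### Proof of Theorem 3

Given the response column, column $j$ and the noise columns are independent and identically distributed. Their $p-s+1$ scores are exchangeable, which proves (a).

For (b), let $g_l$ be the signed sample correlation of SNP $l$ with $Y$, and let $g_{la}$ be that of SNPs $l$ and $a$. Put $\tau=\sqrt{\log p/n}$. By Hoeffding's inequality, $\max_{l\ne a}|g_{la}|$ and $\max_{l\notin\mathcal S_T}|g_l|$ are $O_P(\tau)$.

If $A$ is the selected set and $\Gamma$ is its sample correlation matrix, the score of $l\notin A$ is

$$\frac{|g_l-g_{lA}\Gamma^{-1}g_A|}{(1-g_{lA}\Gamma^{-1}g_{Al})^{1/2}}.$$

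The following estimates are uniform in $l$ and $|A|\le d$. The matrix $\Gamma$ differs from the identity by $O_P(d\tau)=o_P(1)$ in the $\ell_1$ and $\ell_2$ operator norms, and $\|g_A\|_1\le s+O_P(d\tau)$. Thus the denominator is $1+o_P(1)$, and the numerator is

$$\Big|g_l-\sum_{a\in A\cap\mathcal S_T}g_{la}g_a\Big|+O_P(d\tau^2),\qquad d\tau^2=o(n^{-1/2}).$$

Since $X_j$ is independent of $Y$ and of each other genotype, its largest score over all $A$ is $O_P(n^{-1/2})$.

For a noise SNP $l$, $\sqrt n$ times the numerator is at least $Z_l-o_P(1)$, where $Z_l=\sqrt n(|g_l|-\sum_{a\in\mathcal S_T}|g_{la}|)$. Given the causal and response columns, the $Z_l$ are independent and identically distributed. By the Lindeberg theorem, the conditional law of $\sqrt n(g_l,(g_{la})_{a\in\mathcal S_T})$ converges almost surely to a centred normal law. Its covariance is the correlation matrix of $(Y,X_{\mathcal S_T})$. This matrix is nonsingular, because the genotypes are uncorrelated and do not determine $Y$.

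For each fixed $K$, the conditional probability that $Z_l>K$ therefore has a positive limit. Since $d=o(p)$, more than $d$ noise SNPs have $Z_l>K$ with probability tending to 1. Letting $K$ grow shows that, with probability tending to 1, there are more than $d$ noise SNPs that outrank $j$ in every round until they are selected. On that event $j$ is never selected. ∎

### Proof of Theorem 4

Let $\chi_j=X_j-1$ and $\phi(x)=\tanh(bx/2)$. Split the causal loci into groups of sizes $m$ and $v$, and let $T$ and $T'$ be the two sums of the $\chi_j$. Then $\mathbb E[2Y-1\mid X]=\phi(T+T')$, and LE(2) implies

$$\mathbb ET^2=m/2,\qquad \mathbb ET'^2=v/2,\qquad \mathbb ETT'=0.\tag{14}$$

**Step 1.** For (a), let the first group consist of the loci with $\varrho_j=0$. Write $\phi(T+T')=F\cdot(T+T')$, where $\phi(s)/s\le F\le b/2$. Then

$$0=\mathbb E[T\phi(T+T')]=\mathbb E\Big[F\Big(\big(T+\tfrac{T'}2\big)^2-\tfrac{T'^2}4\Big)\Big]\ge\frac{\phi(s)}s\Big(\frac m2+\frac v8\Big)-\frac{bv}{16}.$$

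With $m=s-v$, this gives $bv\ge8\phi(s)-6v/s$, which is (a).

**Step 2.** For (b), we prescribe the moments of counts and then symmetrize, as is usual for exchangeable constructions [8]. Let $H$ and $H'$ count the homozygous loci in the two groups. With $e=1/(4m)$, give them the following law.

| $(H,H')$ | Probability |
|---|---|
| $(m,v)$ and $(m,0)$ | $e$ each |
| $(0,v/2)$ | $2e$ |
| $(m/2,v)$ and $(m/2,0)$ | $1/(2v)-e$ each |
| $(m/2,v/2)$ | $1-1/v-2e$ |

The means are $m/2$ and $v/2$, the variances are $m/4$ and $v/4$, and the covariance is zero.

For $0\le\theta\le\theta_*:=v/(8+4v/m)$, give $(T,T')$ the following law, with the two signs equally likely and the remaining mass at $(0,0)$.

| $(T,T')$ | Total probability |
|---|---|
| $\pm(m,v)$ | $q_1=2\theta/(mv)$ |
| $\pm(m,0)$ | $q_2=1/(2m)-\theta/m^2-q_1$ |
| $\pm(-u,2u)$ | $q_3=\theta/u^2$ |
| $\pm(0,2u)$ | $q_4=(v/2-4\theta-2\theta v/m)/(4u^2)$ |

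These probabilities are nonnegative and satisfy (14). Moreover $q_1\le e$, $q_1+q_2\le2e$ and $q_3+q_4\le1/2$.

We can therefore couple the two laws, keeping the sign independent. The first row is placed within $\{(H,H')=(m,v)\}$, the second within the rest of $\{H=m\}$, and the last two within $\{(H,H')=(m/2,v/2)\}$. All counts are even, $|T|\le H$ and $|T'|\le H'$. In the first group, arrange $(H+T)/2$ values $+1$, $(H-T)/2$ values $-1$ and $m-H$ zeros uniformly at random. Do the same, independently, in the second group.

**Step 3.** The functions $1$, $\chi_j$ and $\chi_j^2-\frac12$ span all functions of $X_j$. Sign symmetry gives $\mathbb E\chi_j=\mathbb E[\chi_j\chi_l^2]=0$. Exchangeability and (14) give $\mathbb E[\chi_j\chi_l]=0$ for $j\ne l$. Likewise, the moments of $(H,H')$ show that the variables $\chi_j^2-\frac12$ are centred and uncorrelated. So the marginals are Binomial$(2,1/2)$ and LE(2) holds.

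Finally,

$$\mathbb E[T\phi(T+T')]=mq_1\phi(m+v)+mq_2\phi(m)-\theta\phi(u)/u.$$

This is positive at $\theta=0$. At $\theta_*$ it is at most $\frac12-\theta_*\phi(u)/u\le0$. Choose $\theta$ so that it vanishes. By exchangeability, each $\chi_j$ in the first group is then uncorrelated with $Y$. So is $\chi_j^2$, by the symmetry $(\chi,Y)\mapsto(-\chi,1-Y)$. Hence $X_j$ is independent of $Y$, which proves (b).

For the last assertion, fix $\varepsilon>0$. Let $v$ be the least multiple of 4 above $(8+\varepsilon)/b$, and let $u$ be the least even integer above $\sqrt v/2$. Then $bu\to0$ and $v/m\to0$, so (b) eventually applies. Part (a) gives the matching lower bound. ∎
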